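# Minimax Estimation of Proximal Interventional Effects with a Continuous Mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional effects pair a treatment-induced confounder with an independent draw of the mediator, so they depend on combinations of the two that are rare in the data. When the confounder is seen only through proxies, existing root-$n$ theory requires a mediation bridge function with finite variance. We ask when this requirement holds and what can be achieved when it fails. For Gaussian designs of any dimension and arbitrary bounded outcomes, we give an observable necessary and sufficient condition for root-$n$ estimation and determine the exact minimax exponent when it fails. In the scalar case, weighted and multiply robust estimators are then typically suboptimal by a power of $n$. The optimal exponent depends on the reliability of the outcome proxy, which the joint law of the proxies and the mediator does not reveal. For a scalar confounder, we construct one estimator that attains this exponent without knowing the reliability.

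## 1 Introduction

Interventional direct and indirect effects replace the mediator by a random draw from its distribution under a given treatment. They remain identifiable under treatment-induced confounding (VanderWeele et al., 2014; Díaz et al., 2021). Zhang, Shan and Li (2026), henceforth ZSL, allow the treatment-induced confounder $U$ to be unmeasured. Following Miao et al. (2018) and Cui et al. (2024), they use proxies $Z$ and $W$ to obtain four identification formulas and a multiply robust root-$n$ estimator, for binary or continuous mediators. Wu et al. (2026) develop a parallel theory for path-specific effects.

The random draw has a statistical cost. It makes the mediator $M$ independent of $U$, whereas the two are dependent in the data. A continuous mediator therefore creates an overlap problem even under randomized treatment. The regularity conditions of ZSL exclude this problem. We ask how strongly a hidden confounder may be tied to the mediator before root-$n$ estimation fails, and what the best rate is beyond that point.

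Several general principles bear on this question. A square-integrable dual solution is necessary for regular estimation in instrumental variable and proximal models (Severini and Tripathi, 2012; Zhang et al., 2023; see also Bennett et al., 2022). Heavy-tailed weights slow convergence when confounders are observed (Khan and Tamer, 2010). Minimax rates for linear functionals are governed by a modulus of continuity (Donoho and Liu, 1991), and are known for deconvolution and instrumental regression under smoothness and spectral decay conditions (Butucea and Comte, 2009; Breunig and Johannes, 2016). Polyanskiy and Wu (2019) evaluate such moduli for mixture models by analytic continuation. To our knowledge, none of these results gives the rate here, where poor overlap and ill-posedness act together and the outcome regression is only bounded.

We study Gaussian designs, which include the continuous-mediator simulation design of ZSL up to truncation of the covariate. We make three contributions. First, we locate the root-$n$ threshold. If treatment leaves the mediator's covariance unchanged, the condition is that one observable canonical correlation be below $1/2$. Second, we determine the minimax exponent beyond the threshold in every dimension. Hiding $U$ worsens overlap, but it also makes the observed regression analytic in one direction and so permits extrapolation. The exponent balances these two effects. Third, we show that weighting misses this gain, and for scalar $U$ we attain it with all design parameters unknown.

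Section 2 describes the model, and Section 3 states the main results. Section 4 evaluates them in the design of ZSL, and Section 5 discusses their limits. Proofs appear in the supplementary material.

## 2 Nonparametric identification

### 2.1 Preliminaries

Let $A$ be a binary treatment, $Y$ the outcome, $X$ the baseline covariates and $L$ a possibly empty vector of measured treatment-induced confounders. We observe $n$ independent copies of $(X,A,Z,W,L,M,Y)$. Fix $a,a'\in\{0,1\}$. The target is $\psi=\psi^{a,a'}=E\{Y(a,G(a'))\}$, where $G(a')$ is drawn from the law of $M(a')$ given $X$. We maintain consistency, positivity and latent ignorability (ZSL, Assumptions 1–3), under which

$$
\psi=\int E(Y\mid a,u,l,m,x)\,f(u,l\mid a,x)\,f(m\mid a',x)\,du\,dl\,dm\,dF(x). \tag{1}
$$

Except in the propensity score and in averages over the sample, distributions and moments are conditional on $(A=a,X)$ unless indicated otherwise. We write $M'$ for a draw from $f(m\mid a',X)$ that is independent of everything else given $X$, and put $V=(W,L,M)\in\mathbb R^d$.

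**Assumption 1 (Proxies).** (i) $W\perp(Z,M)\mid A,U,L,X$; (ii) $Z\perp Y\mid A,U,W,L,M,X$.

These conditions allow the arrows $Z\to M$ and $W\to Y$, and they imply the proxy conditions of ZSL.

**Assumption 2 (Gaussian design).** The vector $X$ lies in a known bounded set, includes an intercept and has a nonsingular second moment matrix. The propensity score $f(1\mid X)$ is logistic in $X$. Given $(A=a,X)$, the vector $(U,W,Z,L,M)$ is nondegenerate Gaussian, with mean linear in $X$ and constant covariance. The same holds for $M$ given $(A=a',X)$.

**Assumption 3 (Completeness).** $\dim U=\dim W=p$, and both $\operatorname{Cov}(U,Z\mid L,M)$ and $\operatorname{Cov}(U,W\mid L,M)$ have rank $p$.

We may therefore reparametrize $U$ as $E(W\mid U,L)$, so that $W-U$ is independent of $(U,Z,L,M)$.

The *design* is the law of all variables other than $Y$. The outcome law is unrestricted apart from Assumption 1(ii) and $|Y|\le1$. With $k(U,V,X)=E(Y\mid U,V)$, formula (1) becomes

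$$
\psi=E\,k(U,W,L,M',X),\qquad |k|\le1, \tag{2}
$$

where $X$ is averaged over its marginal law. For a fixed design, define the minimax risk

$$
R_n=\inf_{\hat\psi}\ \sup_{\text{outcome laws}}E|\hat\psi-\psi| .
$$

The estimators in this infimum may use the design, including its latent part. Section 3.3 removes this knowledge.

### 2.2 Proximal identification

Let $T=E(W\mid Z,L,M)$, which also equals $E(U\mid Z,L,M)$. Using the conditional law of one proxy as a control variable is an idea of Nagasawa (2020). Here it gives the mediation bridge explicitly.

**Proposition 1.** *Under Assumptions 1–3, $q=1/f(M\mid T,L)$ solves the mediation bridge equation*

$$
E(q\mid W,L,M)=1/f(M\mid W,L). \tag{3}
$$

*With $\omega=f(M\mid a',X)\,q$, we have $\psi=E\{\mathbb I(A=a)\,\omega Y/f(a\mid X)\}$.*

This is the fourth identification formula of ZSL. It always applies in our setting, and it needs no outcome bridge.

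## 3 Estimation

### 3.1 The root-$n$ threshold

For a vector $G$ that is jointly Gaussian with $M$, define

$$
\alpha(G)=\sup\{\alpha>0:\operatorname{Var}(G,M')\prec\alpha^{-1}\operatorname{Var}(G,M)\},
$$

where $\operatorname{Var}$ is the covariance matrix of the stacked vector. Put $\alpha_T=\alpha(T,L)$ and $\alpha_U=\alpha(U,L)$. If $M$ and $M'$ have the same covariance, then $\alpha(G)=1-\rho(G)$, where $\rho(G)$ is the largest canonical correlation between $G$ and $M$.

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent:*

*(i) $\alpha_T>1/2$;*

*(ii) equation (3) has a solution $q$ for which $f(M\mid a',X)q$ is square integrable;*

*(iii) $R_n=O(n^{-1/2})$.*

*If they fail, then $n^{1/2}R_n\to\infty$.*

**Remark 1.** Suppose that $U$ and $M$ are scalar, $L$ is empty and the mediator variances are equal. Then (i) reads

$$
R^2(W\text{ on }M)<\tfrac14\,R^2(W\text{ on }Z,M).
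$$

The mediator must explain less than a quarter of what it explains jointly with $Z$. The noise in $W$ cancels from this inequality. Thus a better $Z$ can restore the root-$n$ rate, but a less noisy $W$ cannot.

### 3.2 Minimax rates

Let $r_1,\dots,r_p\in(0,1)$ be the canonical correlations between $U$ and $Z$ given $V$, and define $\Lambda_i>0$ by

$$
\cosh\Lambda_i=r_i^{-2}.
$$

Choose an affine map $(U,V)\mapsto(U^\circ,V^\circ)$ as follows. Let $V^\circ$ be the standardized $V$. Let $U^\circ$ be the standardized residual of $U$ on $V$, rotated so that $\operatorname{Var}(U^\circ\mid Z,V)=\operatorname{diag}(1-r_i^2)$. Then $(U^\circ,V^\circ)$ is standard normal. Let $\Gamma$ be the covariance of the image of $(U,W,L,M')$ under the same map, and define

$$
D(\alpha)=\operatorname{diag}\left\{\frac{\tanh\Lambda_1}{\tanh(\alpha\Lambda_1)},\dots,\frac{\tanh\Lambda_p}{\tanh(\alpha\Lambda_p)},\ \frac1\alpha I_d\right\},\qquad
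\alpha_*=\sup\{\alpha>0:\Gamma\prec D(\alpha)\}.
$$

**Theorem 2.** *Under Assumptions 1–3, $\alpha_*>1/2$ if and only if $\alpha_T>1/2$. If $\alpha_T\le1/2$, then*

$$
R_n=n^{-\alpha_*}\exp\{O(\sqrt{\log n})\}, \tag{4}
$$

*and $\alpha_T\le\alpha_*\le\min(\alpha_U,1/2)$.*

The upper benchmark $\min(\alpha_U,1/2)$ is the exponent when $U$ is observed. The lower benchmark $\alpha_T$ is that of weighting, as Theorem 3 shows.

**Corollary 1.** *Suppose that $U$ and $M$ are scalar, $\operatorname{Var}(M')=\operatorname{Var}(M)$ and $\rho(T,L)\ge1/2$. Put*

$$
\kappa_T=\frac{\operatorname{Var}(M)}{\operatorname{Var}(M\mid T,L)}-1,\qquad
\kappa_W=\frac{\operatorname{Var}(M)}{\operatorname{Var}(M\mid W,L)}-1 .
$$

*Then $\alpha_*$ is the unique root in $(0,1/2]$ of*

$$
\frac{2-\alpha}{1-\alpha}\left[\kappa_W\frac{\alpha}{1-\alpha}+(\kappa_T-\kappa_W)\frac{\sinh(\alpha\Lambda)}{\sinh\{(1-\alpha)\Lambda\}}\right]=1 . \tag{5}
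$$

*If $\rho(T,L)>1/2$ and $\operatorname{Cov}(U,M\mid L)\ne0$, then $1-\rho(T,L)<\alpha_*<1/2$.*

**Remark 2.** For scalar $U$, the latent design enters only through

$$
s_0=\frac{\operatorname{Var}(U\mid Z,L,M)}{\operatorname{Var}(W\mid U,L)} .
$$

Indeed $\cosh\Lambda=1+s_0/r_{WZ}^2$, where $r_{WZ}$ is the multiple correlation of $W$ with $Z$ given $(L,M)$. Every $s_0\in(0,\infty)$ is compatible with the same law of $(X,A,Z,W,L,M)$. As $s_0$ runs over this range, the root of (5) moves from $1-\rho(T,L)$ to $\min\{1-\rho(W,L),1/2\}$. With a weak $Z$ and an accurate $W$, the gap $\alpha_*-\alpha_T$ can be arbitrarily close to $1/2$.

Taking contrasts does not remove the difficulty. Write $\alpha_*^{a,a'}$ for the exponent of $\psi^{a,a'}$.

**Corollary 2.** *Let Assumptions 1–3 hold in both arms. Consider the direct effect $\psi^{1,0}-\psi^{0,0}$, the total effect $\psi^{1,1}-\psi^{0,0}$ or the indirect effect $\psi^{1,1}-\psi^{1,0}$. For the last, assume that $f(\cdot\mid1,X)\ne f(\cdot\mid0,X)$ with positive probability. Let $\alpha_*$ be the smaller exponent of the two terms. The contrast is root-$n$ estimable if and only if $\alpha_*>1/2$. Otherwise its minimax risk satisfies (4).*

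In particular, the total interventional effect can be irregular although the average treatment effect is root-$n$ estimable. Nor does assuming a bounded outcome bridge move the threshold.

**Corollary 3.** *Fix the law of $(X,A,Z,W,L,M)$ arising from a design as above. Consider all laws with $|Y|\le1$ such that $E\{Y-h(W,L,M,X)\mid Z,L,M\}=0$ for some $|h|\le1$, with target $E\,h(W,L,M',X)$. Theorem 1 holds for this model with the same $\alpha_T$. When $\alpha_T\le1/2$, (4) holds with $\alpha_*$ computed using $W$ in place of $U$ and $(L,M)$ in place of $V$.*

### 3.3 Weighted and adaptive estimation

Let $\theta$ collect the logistic and Gaussian parameters of the observed design. Compute its maximum likelihood estimator $\hat\theta$ from half of the sample. The weighted estimator $\hat\psi_{\rm w}$ averages $\mathbb I(A=a)\hat\omega Y/\hat f(a\mid X)$ over the other half.

For $p=1$, we also define an adaptive estimator. Let $\sigma^2=\operatorname{Var}(W\mid Z,L,M)$. For each $s$ in the grid

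$$
\{j/\lfloor\log n\rfloor:1\le j\le\lfloor\log n\rfloor^2\},
$$

introduce the working confounder $U_s=T+s^{1/2}\sigma\epsilon$, where $\epsilon$ is an independent standard normal variable. Evaluate all laws at $\hat\theta$, and proceed as follows.

1. For each $x$, choose a signed weight $w(Z,V)$ minimizing $\int(f^w-f)^2+n^{-1}E(w^2)$. Here $f$ is the density of $(U_s,W,L,M')$, and $f^w$ is the density of the $w$-weighted law of $(U_s,V)$. Both are expressed in the standardized coordinates of Section 3.2. Let $J_s$ be the supremum over $x$ of the minimum value.
2. Set $\tilde w=w\,\mathbb I\{|(Z,V)|\le\log n\}$. On the second half of the sample, compute the median-of-means estimate of the mean of $\mathbb I(A=a)\tilde wY/\hat f(a\mid X)$, using $\lceil8\log n\rceil$ blocks. Let $I_s$ be the interval with this center and radius $(\log n)^{d+1}(J_s^{1/2}+n^{-1/2})$.
3. Let $\hat\psi_{\rm ad}$ be the midpoint of $\bigcap_{s'\le s}I_{s'}$, for the largest grid point $s$ at which this intersection is nonempty.

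Step 3 is Lepski's method in the form of Goldenshluger and Nemirovski (1997). Both estimators are clipped to $[-1,1]$, and set to zero if undefined.

**Theorem 3.** *Under Assumptions 1–3, the following hold uniformly over outcome laws, with constants depending on the design.*

*(i) If $\alpha_T>1/2$, then $E|\hat\psi_{\rm w}-\psi|=O(n^{-1/2})$. Otherwise $E|\hat\psi_{\rm w}-\psi|\le n^{-\alpha_T}e^{C\sqrt{\log n}}$. In the latter case, the weighted and multiply robust estimators of ZSL have maximal risk at least $n^{-\alpha_T}e^{-C\sqrt{\log n}}$, even when given the true nuisance functions with $q$ as in Proposition 1.*

*(ii) If $p=1$, then $E|\hat\psi_{\rm ad}-\psi|\le n^{-\min(\alpha_*,1/2)}e^{C\sqrt{\log n}}$.*

Thus, for a scalar confounder, knowing the entire latent design would not improve the exponent.

## 4 Numerical illustration

Take the continuous-mediator design of ZSL, with $X$ truncated to a bounded interval and an arbitrary bounded outcome. Let $b$ be the coefficient of $U$ in the mediator equation; ZSL use $b=0.5$. Direct calculation gives

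$$
\operatorname{Var}(M)=1+\frac{b^2}{4}+\frac{(0.7b+0.25)^2}{16},\qquad \cosh\Lambda=3+\frac{b^2}4 .
$$

The variances of $M$ given $(U,L)$, $(W,L)$ and $(T,L)$ are $1$, $1+b^2/8$ and $(1+b^2/4)^{-1}$, respectively. The table evaluates the resulting exponents; it is not a simulation.

| $b$ | $\rho(T,L)$ | Weighting | Minimax | $U$ observed |
|---|---|---|---|---|
| 0.5 | 0.36 | 0.50 | 0.50 | 0.50 |
| 1.0 | 0.62 | 0.38 | 0.39 | 0.50 |
| 1.5 | 0.79 | 0.21 | 0.25 | 0.37 |
| 2.0 | 0.88 | 0.12 | 0.16 | 0.27 |

The published design is regular. Root-$n$ estimation becomes impossible at $b\approx0.74$, compared with $b\approx1.05$ if $U$ were observed.

## 5 Discussion

Identification of a proximal interventional effect does not guarantee root-$n$ estimation when the mediator is continuous. In Gaussian designs, the condition $\alpha_T>1/2$ can be examined without outcome data. When it fails, root-$n$ inference must rely on restrictions on the outcome regression beyond boundedness, such as a parametric bridge.

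Our formulas are specific to Gaussian designs, and we have not resolved the subpolynomial factor in (4). Adaptation is proved only for scalar $U$, since in higher dimensions the compatible latent models are only partially ordered. The adaptive estimator establishes what is attainable and has not been tuned for small samples.

## Supplementary material

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $x$ or the outcome law.

Sections S1–S3 use only the following structure: $V=(R,M)$, the vector $(U,Z,V)$ is nondegenerate Gaussian, $\operatorname{Cov}(U,Z\mid V)$ has rank $p$, and $\psi=E\,k(U,R,M',X)$ with $E(Y\mid U,Z,V)=k$. In the main model $R=(W,L)$. The arguments also cover an empty hidden block, which gives the benchmark with $U$ observed.

### S1 Spectral calculation

Fix $x$ and use the coordinates $(u,v)$ of $(U^\circ,V^\circ)$. Let $P$ be the data law. Let $Q$, with density $f$, be the law of the image of $(U,R,M')$. Under $Q$,

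$$
v\sim N(\delta,\Omega),\qquad u\mid v\sim N(Bv+\beta,\Sigma),
$$

where only $\delta$ and $\beta$ depend on $x$, and they are bounded.

Replacing $M$ by $M'$ adds $B_M(M-M')$ to $U^\circ$, for some matrix $B_M$. Consequently,

$$
\Sigma=I+B_M\operatorname{Var}(M\mid R)B_M^{\top},\qquad B^\top y=0\ \Rightarrow\ B_M^\top y=0. \tag{S1}
$$

Write $\tau_i=\tanh\Lambda_i$, and let $\Delta(\alpha)=\operatorname{diag}\{\tau_i\coth(\alpha\Lambda_i)\}$ be the upper block of $D(\alpha)$. The subtraction formula for $\sinh$ gives

$$
\Delta_{ii}(\alpha)=1+r_i^2\varrho_i(\alpha),\qquad
\varrho_i(\alpha)=\frac{\sinh\{(1-\alpha)\Lambda_i\}}{\sinh(\alpha\Lambda_i)} . \tag{S2}
$$

Define $\mathcal S:L^2(du\,dv)\to L^2(P)$ by $\mathcal Sk=E(k\mid Z,V)$. Then $\mathcal S^*w$ is the density of the $w$-weighted law of $(u,v)$. The operator $\mathcal S^*\mathcal S$ multiplies by the standard normal density of $v$. In coordinate $u_i$, its kernel is the bivariate normal density with unit variances and correlation $r_i^2$.

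We diagonalize this kernel in the classical way (see Zhu et al., 1998). For the orthonormal Hermite functions $H_j$, Mehler's formula states that

$$
\sum_{j\ge0}e^{-(j+1/2)\Lambda}H_j(y)H_j(y')
=\frac1{\sqrt{2\pi\sinh\Lambda}}\exp\left\{-\frac{(y^2+y'^2)\cosh\Lambda-2yy'}{2\sinh\Lambda}\right\}.
$$

Substitute $y=u_i/\sqrt{\tau_i}$, and use $1-r_i^4=\tau_i^2$. For each $v$, the operator $\mathcal S^*\mathcal S$ then has the orthonormal eigenbasis

$$
\phi_j(u)=\prod_i\tau_i^{-1/4}H_{j_i}(u_i/\sqrt{\tau_i}),\qquad j\in\mathbb N_0^p,
$$

with eigenvalues

$$
\lambda_j(v)=c_0e^{-E_j(v)},\qquad E_j(v)=\sum_i\Lambda_ij_i+|v|^2/2 .
$$

The functions $\phi_j$ are uniformly bounded, since $|H_j|\le\pi^{-1/4}$ (Indritz, 1961). Put

$$
f_j(v)=\int f(u,v)\phi_j(u)\,du,\qquad G_\alpha(v)=\sum_je^{2\alpha E_j(v)}f_j(v)^2 .
$$

**Lemma 1.** *For $\alpha>0$ with $\Delta(\alpha)\succ\Sigma$,*

$$
G_\alpha(v)=\exp\{-v^\top N(\alpha)v+\ell^\top v+\ell_0\},\qquad
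N(\alpha)=\Omega^{-1}-\alpha I-B^\top\{\Delta(\alpha)-\Sigma\}^{-1}B .
$$

*Here $N$, $\ell$ and $\ell_0$ are smooth in $\alpha$, $x$ and the design parameters. Moreover, $N'(\alpha)\preceq-I$, and $N(\alpha)\succ0$ if and only if $\Gamma\prec D(\alpha)$. If $\alpha_*\le1/2$, then $\Delta(\alpha_*)\succ\Sigma$, and $N(\alpha_*)$ is positive semidefinite and singular.*

*Proof.* Let $\tau=\operatorname{diag}(\tau_i)$ and $\mu=Bv+\beta$. By (S1), $\Sigma\succ\tau$. Thus $f(u\mid v)$ is a mixture of $N(y,\tau)$ densities, with $y\sim N(\mu,\Sigma-\tau)$. By the Hermite generating function, the $j$th coefficient of the $N(y,\tau)$ density is

$$
\prod_i(4\pi\tau_i)^{-1/4}e^{-y_i^2/(4\tau_i)}\frac{(y_i/\sqrt{2\tau_i})^{j_i}}{\sqrt{j_i!}} .
$$

Let $a_j$ denote the coefficients of $f(u\mid v)$. Take independent copies $y,y'$, and put $y_\pm=(y\pm y')/\sqrt2$ and $t_i=e^{2\alpha\Lambda_i}$. For $\alpha\le0$, Fubini's theorem gives

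$$
\sum_j a_j^2\prod_it_i^{j_i}
=\prod_i(4\pi\tau_i)^{-1/2}\;E\exp\left\{\sum_i\frac{(t_i-1)y_{+i}^2-(t_i+1)y_{-i}^2}{4\tau_i}\right\}. \tag{S3}
$$

The vectors $y_+\sim N(\sqrt2\mu,\Sigma-\tau)$ and $y_-\sim N(0,\Sigma-\tau)$ are independent. For $\alpha>0$ we have $2\tau_i/(t_i-1)=\Delta_{ii}(\alpha)-\tau_i$. Hence the right side remains finite and analytic in $\alpha$ as long as $\Delta(\alpha)\succ\Sigma$. For such $\alpha>0$ it equals

$$
K(\alpha)\exp[\mu^\top\{\Delta(\alpha)-\Sigma\}^{-1}\mu],
$$

where $K$ is positive and does not depend on $(v,x)$.

A Dirichlet series with nonnegative coefficients is singular at its abscissa of convergence, by Landau's theorem. Identity (S3) therefore extends to this whole range. Multiplying by $e^{\alpha|v|^2}$ and by the squared $N(\delta,\Omega)$ density gives the stated formula. All its terms can be written using analytic matrix functions of $\operatorname{Var}(U^\circ\mid Z,V)$. They are therefore smooth even when some $r_i$ coincide.

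Since $\Delta$ is decreasing, $N'\preceq-I$. Next,

$$
D(\alpha)-\Gamma=\operatorname{diag}\{\Delta(\alpha)-\Sigma,\ I/\alpha\}-\binom BI\Omega\binom BI^{\top}.
$$

By Schur complements, this matrix is positive definite, or positive semidefinite, exactly when $N(\alpha)$ is.

At $\alpha_*$, the matrix $D(\alpha_*)-\Gamma$ is positive semidefinite and singular. Suppose that $y^\top\{\Delta(\alpha_*)-\Sigma\}y\le0$ for some $y\neq0$. Testing against $(y,0)$ forces $B^\top y=0$, so (S1) gives $y^\top\Sigma y=|y|^2$. But $\Delta(\alpha_*)\succ I$ by (S2), which is a contradiction. ∎

### S2 Upper bound

Let $w=\mathcal S(\mathcal S^*\mathcal S+n^{-1})^{-1}f$. This is the minimizer in Step 1 of Section 3.3. For $0<\alpha\le1/2$, the minimum value satisfies

$$
J=\|\mathcal S^*w-f\|_2^2+n^{-1}\|w\|_2^2
=\sum_j\int\frac{f_j(v)^2}{1+n\lambda_j(v)}\,dv
\le Cn^{-2\alpha}\int G_\alpha(v)\,dv .
$$

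Take $\bar\alpha=\min(\alpha_*,1/2)$ and $\alpha=\bar\alpha-(\log n)^{-1/2}$. By Lemma 1, $N(\alpha)\succeq(\log n)^{-1/2}I$. Evaluating the Gaussian integral gives

$$
J\le n^{-2\bar\alpha}e^{C\sqrt{\log n}}. \tag{S4}
$$

By smoothness, (S4) also holds, with the same $\bar\alpha$, for designs whose parameters differ by $O(1/\log n)$.

Since $|k|\le1$, the conditional bias $E(wY)-\int kf$ is at most $\|\mathcal S^*w-f\|_1$ in absolute value. On the ball of radius $\log n$, apply the Cauchy–Schwarz inequality. Outside it, the integral is at most

$$
\|w\|_2\,P\{|(u,v)|>\log n\}^{1/2}+Q\{|(u,v)|>\log n\}.
$$

We have $\|w\|_2^2\le nJ\le Cn$, and both probabilities are $O(e^{-c\log^2n})$. Thus, for large $n$,

$$
\|\mathcal S^*w-f\|_1\le C(\log n)^{(p+d)/2}J^{1/2}+n^{-1}. \tag{S5}
$$

The sample mean of $\mathbb I(A=a)wY/f(a\mid X)$ has variance at most $C\sup_xJ$. Together with (S4) and (S5), this proves the upper bound in (4).

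### S3 Lower bound

To cover contrasts, consider

$$
\psi_\chi(k)=E_X\int k\,\chi f\,du\,dv,
$$

where $\chi=\chi(v,x)$. Suppose that the following holds for all $x$ in a set $\mathcal X_0$ of positive probability:

$$
\operatorname{Leb}\{v\in\mathcal B:|\chi(v,x)|\ge c\}\ge c\quad\text{for every unit ball }\mathcal B. \tag{S6}
$$

The choice $\chi=1$ gives $\psi$.

For $|k|\le1$, generate $Y\in\{-1,1\}$ with conditional mean $\mathbb I(A=a)k$, using an independent structural error. This is an admissible causal model. The $\chi^2$ divergence of its observed law from the one with $k=0$ is at most $E_X\|\mathcal Sk\|_2^2$. If this is at most $1/n$, the two sample laws have total variation distance at most $\sqrt{e-1}/2<1$. Le Cam's two-point inequality then gives

$$
R_n\ge c\,|\psi_\chi(k)|. \tag{S7}
$$

**Lemma 2.** *If $\alpha_*\le1/2$ and (S6) holds, then the minimax risk for $\psi_\chi$ satisfies $R_n\ge n^{-\alpha_*}e^{-C\sqrt{\log n}}$ and $n^{1/2}R_n\to\infty$.*

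*Proof.* Let $v_0$ be a unit null vector of $N(\alpha_*)$. Put

$$
c_1=-v_0^\top N'(\alpha_*)v_0/2\ge1/2,
$$

and let $\mathcal B$ be the unit ball centered at $(\log n/c_1)^{1/2}v_0$. On $\mathcal B$, the form $v^\top N(\alpha_*)v$ is bounded. Hence $G_{\alpha_*}(v)\ge e^{-C\sqrt{\log n}}$ there.

For $v\in\mathcal B$, give the index $j$ the probability $e^{2\alpha_*E_j(v)}f_j(v)^2/G_{\alpha_*}(v)$. Under this law, Lemma 1 shows that $E_j(v)$ has mean and variance

$$
\tfrac12\partial_\alpha\log G_\alpha\big|_{\alpha_*}=\log n+O(\sqrt{\log n}),\qquad
\tfrac14\partial_\alpha^2\log G_\alpha\big|_{\alpha_*}=O(\log n).
$$

By Chebyshev's inequality, at least half of the probability lies on indices with $|E_j(v)-\log n|\le C\sqrt{\log n}$. There are $O(\log^pn)$ such indices. Let $j(v,x)$ be the first of them, in a fixed enumeration, that maximizes $|f_j(v)|$. Then

$$
|f_{j(v,x)}(v)|\ge n^{-\alpha_*}e^{-C\sqrt{\log n}},\qquad
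\lambda_{j(v,x)}(v)\le n^{-1}e^{C\sqrt{\log n}}.
$$

Set

$$
k=e^{-C'\sqrt{\log n}}\,\mathbb I(v\in\mathcal B)\operatorname{sign}(\chi f_{j(v,x)})\,\phi_{j(v,x)}(u).
$$

For $C'$ large, $|k|\le1$ and $\|\mathcal Sk\|_2^2\le1/n$. By (S6), $\psi_\chi(k)\ge n^{-\alpha_*}e^{-C\sqrt{\log n}}$. Now (S7) proves the first claim, and also the second when $\alpha_*<1/2$.

Suppose that $\alpha_*=1/2$. For each $x$, choose the sign of $v_0$ so that $\ell^\top v_0\ge0$. Then $G_{1/2}$ is bounded below on the disjoint unit balls centered at $3v_0,6v_0,\dots$. By (S6),

$$
E_X\int\chi^2G_{1/2}\,dv=\infty .
$$

Define $k_0=\sum_j\chi f_j\phi_j/\lambda_j$, restricted to finitely many $j$ and to a set on which $|v|$ and $|\chi|$ are bounded. This function is bounded, and

$$
\psi_\chi(k_0)=E_X\|\mathcal Sk_0\|_2^2=:\mathcal I .
$$

By monotone convergence, $\mathcal I$ can be made arbitrarily large. Applying (S7) to $k_0/\sqrt{n\mathcal I}$ gives $\liminf n^{1/2}R_n\ge c\sqrt{\mathcal I}$. ∎

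### S4 Proofs for Sections 2, 3.1 and 3.2

**Proof of Proposition 1.** Assumption 3 makes $(T,L,M)$ nondegenerate. The residual $(U-T,W-T)$ is independent of $(Z,L,M)$, so

$$
(U,W)\perp(Z,M)\mid T,L .
$$

Weighting by $\omega$ therefore turns the law of $(U,W,L,M)$ into that of $(U,W,L,M')$. With (2) and Assumption 1(ii), this gives the formula for $\psi$. Also,

$$
f(t\mid w,l,m)=\frac{f(t\mid w,l)\,f(m\mid t,l)}{f(m\mid w,l)},
$$

which gives (3). ∎

**Proof of Theorem 2.** Let $\tilde T=E(U\mid Z,V)$. Then

$$
\tilde T=T+H(W-T),\qquad I-H=\operatorname{Var}(W-U)\operatorname{Var}(W-T)^{-1}.
$$

Hence $(\tilde T,W)$ is an invertible linear image of $(T,W)$. Since $(T,W,L,M)$ is nondegenerate, every $r_i$ is positive. Sections S2 and S3 thus apply and give (4) whenever $\alpha_*\le1/2$.

The number $\alpha(G)\le1$ is unchanged by invertible linear maps of $G$, and by appending independent noise. Therefore $\alpha(\tilde T,W,L)=\alpha_T$ and $\alpha(U,W,L)=\alpha_U$.

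Let $\tilde\Gamma$ be the covariance of the image of $(\tilde T,W,L,M')$. The image of $(\tilde T,W,L,M)$ has covariance $\Pi=\operatorname{diag}(r_i^2,I_d)$. Also $\Gamma=\tilde\Gamma+\operatorname{diag}(1-r_i^2,0)$. By (S2),

$$
\Gamma\prec D(\alpha)\iff\tilde\Gamma\prec\operatorname{diag}[\,r_i^2\{1+\varrho_i(\alpha)\},\ I_d/\alpha\,]. \tag{S8}
$$

For $\alpha\le1/2$, convexity of $\sinh$ gives $\varrho_i(\alpha)\ge(1-\alpha)/\alpha$, with equality only at $\alpha=1/2$. The last matrix in (S8) therefore dominates $\Pi/\alpha$, and equals it at $\alpha=1/2$. This proves the equivalence of the thresholds and the bound $\alpha_T\le\alpha_*$. Concavity of $\tanh$ gives $D(\alpha)\preceq I/\alpha$ for $\alpha\le1$, so $\alpha_*\le\alpha_U$. ∎

**Proof of Theorem 1.** Standardize $(T,L,M)$ to a vector $y$. Let $\Omega_T$ be the covariance of the image of $(T,L,M')$, so that its largest eigenvalue is $1/\alpha_T$. For $\nu=1/(1-\alpha)$ with $0<\alpha<1$, the integrand of $E(\omega^\nu)$ is

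$$
\exp\{-\tfrac\nu2\,y^\top(\Omega_T^{-1}-\alpha I)y+\text{an affine function of }y\}. \tag{S9}
$$

Thus $E(\omega^\nu)<\infty$ if and only if $\alpha<\alpha_T$. Taking $\nu=2$ and using Proposition 1 shows that (i) implies (ii) and (iii).

Suppose that (ii) holds, and call its weight $\tilde\omega$. Then $E(\tilde\omega-\omega\mid W,L,M)=0$. So the integrable function

$$
t\mapsto E(\tilde\omega-\omega\mid T=t,L,M)\,f(t\mid L,M)
$$

has zero convolution with a Gaussian density, and must vanish. Hence $\omega=E(\tilde\omega\mid T,L,M)$ is square integrable, which gives (i). Finally, if (i) fails, then $\alpha_*\le1/2$, and Lemma 2 gives $n^{1/2}R_n\to\infty$. ∎

**Proof of Corollary 1.** Standardize $M$ to $M^\circ$. Let $y=(y_1,y_2)$, where $y_1$ is the standardized residual of $\tilde T$ on $V$, and $y_2$ is that of $(W,L)$ on $M$. Replacing $M$ by $M'$ changes $y$ to $y+\mathbf b(M^\circ-M'^\circ)$ for some $\mathbf b=(b_1,b_2)$. Gaussian conditioning gives $|b_2|^2=\kappa_W$ and $|\mathbf b|^2=\kappa_T$.

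The new vector has covariance $I+2\mathbf b\mathbf b^\top$, and its covariance with $M'^\circ$ is $-\mathbf b$. Taking the Schur complement of the mediator coordinate in (S8) gives

$$
\operatorname{diag}\Big\{\varrho(\alpha),\ \frac{1-\alpha}{\alpha}I\Big\}\succ\Big(2+\frac{\alpha}{1-\alpha}\Big)\mathbf b\mathbf b^\top .
$$

This says that the left side of (5) is less than one. That side increases strictly from $0$ to $3\kappa_T\ge1$ on $(0,1/2]$. The strict inequalities follow because $\kappa_T>\kappa_W$ when $\operatorname{Cov}(U,M\mid L)\neq0$, and $\varrho(\alpha)>(1-\alpha)/\alpha$ for $\alpha<1/2$. ∎

**Proof of Corollary 2.** The upper bounds follow by subtraction. For the direct and total effects, obtain the lower bound by perturbing only the arm with the smaller exponent.

For the indirect effect, choose $a'$ with the smaller exponent and use

$$
\chi=\frac{f(m\mid1,x)-f(m\mid0,x)}{f(m\mid a',x)} .
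$$

Then $|\chi|\ge1-e^{-|g|}$, where $g$ is the log ratio of the two densities. On a set of $x$ with positive probability, $g$ is a nonconstant polynomial in $v$ of degree at most two. Its leading part is invariant under translation. By equivalence of norms on these polynomials, its $L^2$ norm on every unit ball is bounded below and is comparable to its $L^4$ norm. The Paley–Zygmund inequality gives (S6), after shrinking the set of $x$ to make $c$ uniform. Lemma 2 now applies. ∎

**Proof of Corollary 3.** Apply Sections S1–S3 with hidden block $W$ and $R=L$. In this case $\tilde T=T$, so the threshold is unchanged. The upper bounds use only $E(wY)=E(wh)$ for weights depending on $(Z,L,M,X)$.

For the lower bounds, take

$$
U=T+(W-T)/2+\eta,
$$

where $\eta$ is independent, centered and Gaussian with covariance $\operatorname{Var}(W-T)/4$. Then $W-U$ is independent of $(U,Z,L,M)$, so this is an admissible design. Give $Y$ the mean $h(2U-W,L,M,X)$. Since $2U-W=T+2\eta$,

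$$
E(Y\mid W,Z,L,M)=E\{h(W,L,M,X)\mid Z,L,M\}=\mathcal Sh .
$$

Thus $h$ is an outcome bridge, and observing $W$ adds nothing to the divergence used in (S7). Lemma 2 applies unchanged. ∎

### S5 Proof of Theorem 3

Under Assumption 2, standard concentration bounds for least squares and for logistic regression with bounded covariates give

$$
\Pr(|\hat\theta-\theta|>t)\le Ce^{-cnt^2}
$$

for all sufficiently small $t$. Condition on the first half of the sample, and work on the event $|\hat\theta-\theta|\le\eta_n:=n^{-1/2}\log n$. Because the estimators are clipped, the complement contributes $O(1/n)$ to the risk.

**Part (i).** The function $\log(\hat\omega/\omega)$ is a quadratic polynomial in $(Z,L,M)$ with coefficients $O(|\hat\theta-\theta|)$. By (S9), $\omega\in L^{\nu_0}$ for some $\nu_0>1$. Hölder's inequality therefore bounds the bias by $C|\hat\theta-\theta|$, whose expectation on the event is $O(n^{-1/2})$.

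For $\nu=1/(1-\alpha)\in(1,2]$, the von Bahr–Esseen inequality bounds the mean absolute deviation by $Cn^{-\alpha}\sup_x\|\hat\omega\|_\nu$. If $\alpha_T>1/2$, take $\alpha=1/2$; the norm is then bounded. Otherwise take $\alpha=\alpha_T-(\log n)^{-1/2}$. The quadratic form in (S9) has margin of order $(\log n)^{-1/2}$, which dominates the perturbation $O(\eta_n)$. Hence $\|\hat\omega\|_\nu\le e^{C\sqrt{\log n}}$.

For the converse, let $Y$ be an independent fair sign. Then $\psi=0$ and the outcome bridge is zero. Both estimators of ZSL reduce to $n^{-1}\sum_i\varpi_iY_i$, where $\varpi=\mathbb I(A=a)\omega/f(a\mid X)$. By Jensen's inequality, their risk is at least $n^{-1}E\max_i\varpi_i$.

Consider the unit ball in $y$ centered at distance $\sqrt{2\log n}-1$ along a top eigenvector of $\Omega_T$. It has probability at least $c/n$, so it contains a sample point from arm $a$ with probability bounded away from zero. On this ball, $\omega\ge n^{1-\alpha_T}e^{-C\sqrt{\log n}}$. The claim follows.

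**Part (ii).** *Nested representations.* Put $\gamma=s_0/(1+s_0)$. Then

$$
U=T+\gamma(W-T)+\eta,
$$

where $\eta$ is independent of $(Z,V)$ and has variance $\gamma(1-\gamma)\sigma^2$. Conversely, this construction gives an admissible design for every $s_0>0$, as claimed in Remark 2.

We may therefore take $U_{s_0}=(U-\gamma W)/(1-\gamma)$. Replacing $U$ by $U_{s_0}$ changes neither $U^\circ$ nor $\alpha_*$. The formula for $\Lambda$ in Remark 2 follows from $\operatorname{Var}(T\mid V)=r_{WZ}^2\sigma^2$.

For $s\le s_0$, integrate out an independent noise of variance $(s_0-s)\sigma^2$. This gives a function $|k_s|\le1$ with

$$
E(Y\mid Z,V)=E\{k_s(U_s,V,X)\mid Z,V\},\qquad \psi=E\,k_s(U_s,W,L,M',X).
$$

*Coverage.* Fix a grid point $s\le s_0$, so that $s\ge1/\log n$. Let $P_{\theta,s}$ be the law of $(U_s,Z,V)$, and let $Q_{\theta,s}$ be that of $(U_s,W,L,M')$. Gaussian calculations give, uniformly in $x$ and $s$,

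$$
\chi^2(P_{\theta,s}\,\|\,P_{\hat\theta,s})\le C\eta_n^2/s,\qquad
\|Q_{\theta,s}-Q_{\hat\theta,s}\|_1\le C\eta_n .
$$

The second bound has no factor $1/s$ because $(T,W,L)$ is nondegenerate. The standardized coordinates also have uniformly bounded means and covariances, so (S5) holds uniformly in $s$.

The mean of the summands in Step 2 is

$$
E_X\Big\{\frac{f(a\mid X)}{\hat f(a\mid X)}\int\tilde w\,k_s\,dP_{\theta,s}\Big\}.
$$

We compare it with $\psi$ in three steps.

1. Replacing $\theta$ by $\hat\theta$, and the propensity ratio by one, costs at most $C(nJ_s)^{1/2}\eta_ns^{-1/2}\le C(\log n)^{3/2}J_s^{1/2}$, by Cauchy–Schwarz.
2. Replacing $\int\tilde wk_s\,dP_{\hat\theta,s}$ by $\int k_s\,dQ_{\hat\theta,s}$ costs at most $C(\log n)^{(d+1)/2}J_s^{1/2}+2/n$. This uses (S5) and a Gaussian tail bound for the truncation.
3. Replacing $Q_{\hat\theta,s}$ by $Q_{\theta,s}$ costs at most $C\eta_n$.

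On $|(Z,V)|\le\log n$, the density ratio of $(Z,V)$ under $\theta$ and $\hat\theta$ is at most $2$ for large $n$. The summands therefore have variance at most $CnJ_s$. Apply Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. With probability at least $1-1/n$, the median of means is within $C(J_s\log n)^{1/2}$ of its target.

Since $d\ge2$, the sum of these errors is below the radius of $I_s$ for large $n$. By a union bound, with probability $1-O(n^{-1}\log n)$, every $I_s$ with $s\le s_0$ contains $\psi$.

*Conclusion.* Let $s_n$ be the largest grid point not exceeding $s_0$. On the last event, the selected grid point is at least $s_n$. Both $\psi$ and the selected midpoint then lie in $I_{s_n}$, so

$$
|\hat\psi_{\rm ad}-\psi|\le2(\log n)^{d+1}(J_{s_n}^{1/2}+n^{-1/2}).
$$

Finally, $(\hat\theta,s_n)$ is within $O(1/\log n)$ of $(\theta,s_0)$. The perturbed form of (S4) completes the proof. ∎

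## References

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory*, 32.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119.

Díaz, I., Hejazi, N., Rudolph, K. and van der Laan, M. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika*, 108.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6.

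Indritz, J. (1961). An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society*, 12.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Nagasawa, K. (2020). Identification and estimation of partial effects with proxy variables. arXiv:1811.00667.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Severini, T. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics*, 170.

VanderWeele, T., Vansteelandt, S. and Robins, J. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology*, 25.

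Wu, S., Bai, Y. and Cui, Y. (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.

Zhang, J., Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Proximal causal inference without uniqueness assumptions. *Statistics & Probability Letters*, 198.

Zhang, X., Shan, J. and Li, W. (2026). Proximal mediation analysis with unmeasured treatment-induced confounding. arXiv:2607.02901.

Zhu, H., Williams, C., Rohwer, R. and Morciniec, M. (1998). Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*. Springer.
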